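# The Price of Tractability for Distances Between Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The chemical distance between two graphs is NP-hard to compute, even for trees. Bento and Ioannidis showed that replacing permutations by doubly stochastic matrices yields a tractable pseudometric. On trees this relaxation vanishes only on isomorphic pairs, but this says nothing about its nonzero values. We determine how much it loses. For bounded-degree trees with $n$ nodes, with or without node colors, we prove that the relaxation under the entry-wise 1-norm is within a factor $O(\log n)$ of the chemical distance, and that this factor is tight. We also identify what the relaxation measures: up to a constant factor, it is the cost per copy of editing many disjoint copies of one tree into copies of the other. The norm matters, as the Frobenius version can lose a factor $\Omega(\sqrt n)$.

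## 1 Introduction

A natural way to compare two graphs is to align their nodes and count the edges that disagree. For adjacency matrices $A,B$, this gives the *chemical distance*. Bento and Ioannidis [1] place it in a family of pseudometrics that also contains a linear programming relaxation, which they call DSL1. The two distances are

$$d_{\mathbb P}(A,B)=\min_{P\in\mathbb P^n}\|AP-PB\|_1,\qquad d_{\mathbb W}(A,B)=\min_{P\in\mathbb W^n}\|AP-PB\|_1,$$

where $\mathbb P^n$ and $\mathbb W^n$ are the sets of permutation and doubly stochastic matrices, and the norm is entry-wise.

Tractability has a price. In general $d_{\mathbb W}$ approximates $d_{\mathbb P}$ within no finite factor, as it cannot tell a hexagon from two triangles. For trees, such as acyclic molecules, this obstruction disappears, and $d_{\mathbb W}$ is a true metric on isomorphism classes [2, 3]. Meanwhile, $d_{\mathbb P}$ remains NP-hard [4]. We therefore ask: *on trees, where the tractable metric separates all points, how far is it from the chemical distance?*

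The exact theory does not answer this. Recovering a tree by stripping its leaves takes many rounds, and an error may be amplified in each. Moreover, between two paths, $AP=PB$ is a discrete wave equation, so a single unit of error can affect an entire cone of entries of $P$. It is not even clear that $d_{\mathbb W}$ stays bounded away from zero on non-isomorphic trees.

**Contributions.** For trees of bounded degree, we prove the following.

- The relaxation satisfies $d_{\mathbb W}\le d_{\mathbb P}\le O(\log n)\,d_{\mathbb W}$. This also holds under the color constraints of [1], with constants independent of the number of colors.
- Up to a constant factor, $d_{\mathbb W}$ equals the chemical distance amortized over disjoint copies.
- The logarithm is necessary. There are trees of maximum degree 3 that are $\Omega(\log n)$ edits apart, although *two* copies of one are $O(1)$ edits from two copies of the other.
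- Under the Frobenius norm (DSL2 in [1]), the loss can be $\Omega(\sqrt n)$.

**Related Work.** The closest earlier results concern the zero set of $d_{\mathbb W}$. It is the Weisfeiler–Lehman equivalence [3], and Tinhofer [2] showed that a doubly stochastic matrix commuting with the adjacency matrix of a tree is a mixture of automorphisms. Convex relaxations recover the right alignment under spectral assumptions and small noise [5], but can fail on random graphs [6]. Böker [7] relates the cut-norm relaxation to tree homomorphism densities, in a normalization under which all large sparse graphs are close. To our knowledge, no multiplicative guarantee for $d_{\mathbb W}$ on trees was known.

Constant integrality gaps are known for a different, nonconvex relaxation, which corresponds to blow-ups instead of disjoint copies [8, 9]. Its gap is at most 2, but it is NP-hard even on unions of paths [9].

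Our rounding step adapts known techniques: tree contraction [10] and its stability under edits [11], randomized locally consistent parsing [12], and embeddings of edit distance with moves for strings and ordered trees [13, 14]. The main new ingredient is the analysis of approximate solutions of $AP=PB$. Our lower bound is inspired by Laczkovich's matching example [15], and by the result of Kharlampovich and Myasnikov that commutator length in a free group can be large for $g$ and bounded for $g^2$ (see [16]).

## 2 Notation and Preliminaries

**Trees and Colors.** All trees have maximum degree at most $\Delta\ge3$, and we identify a forest with its adjacency matrix. Nodes carry colors, possibly all the same. Isomorphisms preserve colors, and both distances require $P_{uv}=0$ when $u$ and $v$ differ in color. Forests being compared have the same number of nodes of each color. The letter $C$ and the $O(\cdot)$ notation stand for constants bounded by a polynomial in $\Delta$.

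**Amortized Distance.** Writing $kA$ for $k$ disjoint copies of $A$, we set
$$d_\infty(A,B)=\inf_{k\ge1}\tfrac1k\,d_{\mathbb P}(kA,kB).$$

**Cuts and Test Functions.** Consider the real vector space whose basis is the set of isomorphism classes of trees, and view a forest as the sum of its components. A *cut* is a vector $T-T_1-T_2$, where $T_1,T_2$ arise from $T$ by deleting an edge. Let $\|\xi\|_{\mathbb Z}$ and $\|\xi\|_{\mathbb R}$ be the infimum of $\sum|\lambda_i|$ over all representations $\xi=\sum\lambda_i\kappa_i$ by cuts $\kappa_i$, with integer and real coefficients respectively.

A *test function* is a linear functional $\phi$ that vanishes on one-node trees and has $|\phi(\kappa)|\le1$ for every cut. The space is the direct sum of the span of the cuts and the span of the one-node trees. Hence, by the Hahn–Banach theorem,
$$\|A-B\|_{\mathbb R}=\sup_\phi\,\big(\phi(A)-\phi(B)\big).\tag{1}$$

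## 3 Guarantees on Trees

Our main result bounds the loss of the relaxation.

**Theorem 1.** *For all trees $A,B$ with $n\ge2$ nodes,*
$$d_{\mathbb W}(A,B)\le d_{\mathbb P}(A,B)\le C\log n\cdot d_{\mathbb W}(A,B).$$

Our second result shows that the whole logarithmic loss comes from amortization.

**Theorem 2.** *For all trees $A,B$ with $n$ nodes,*
$$d_{\mathbb W}(A,B)\le d_\infty(A,B)\le C\,d_{\mathbb W}(A,B).$$

Theorem 2 makes $d_{\mathbb W}$ optimal in a broad class. Any lower bound $d\le d_{\mathbb P}$ on forests with $d(kA,kB)=k\,d(A,B)$ is at most $d_\infty$. On trees it therefore improves on $d_{\mathbb W}$ by at most a constant factor, whether or not it is tractable.

### 3.1 Proof of Theorems 1 and 2

We use five lemmas, proved in Appendix A. The first two concern cuts.

**Lemma 1.** *For forests $A,B$, we have $d_{\mathbb P}(A,B)=2\|A-B\|_{\mathbb Z}$ and $d_{\mathbb W}(A,B)\le d_\infty(A,B)=2\|A-B\|_{\mathbb R}$.*

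**Lemma 2.** *For trees with $n\ge2$ nodes, $\|A-B\|_{\mathbb Z}\le C\log n\cdot\|A-B\|_{\mathbb R}$.*

Thus Theorem 1 follows from Theorem 2. Fix non-isomorphic trees $A,B$, a feasible $P\in\mathbb W^n$, and a test function $\phi$, and let $\epsilon=\|AP-PB\|_1$. By (1), it remains to prove that $\phi(A)-\phi(B)=O(\epsilon)$.

**Orbits.** Root each tree at a centroid, so that every branch at the root has at most $n/2$ nodes. We work with orbits of nodes under root-preserving automorphisms, which again form a rooted tree. For an orbit $x$:

- $n_x$ is its size, $px$ is its parent, and $c\lessdot x$ means that $c$ is a child of $x$;
- $a_x=n_x/n_{px}$ is its multiplicity;
- $T_x$ is the rooted subtree at one of its nodes, and $\deg x$ is the degree of that node.

Distinct sibling orbits have non-isomorphic subtrees. For orbits $u$ of $A$ and $v$ of $B$, let $\pi(u,v)$ be the total mass of $P$ on $u\times v$ if $\deg u=\deg v$, and $0$ otherwise. The *mirror* of a statement exchanges the roles of $A$ and $B$.

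**Negligible Quantities.** A family of reals is *negligible* if its absolute values sum to $O(\epsilon)$. We write $X\approx Y$ if $X-Y$ is negligible, and $X\lesssim Y$ if $(X-Y)^+$ is. The sum is over all orbits or pairs for which the relation is asserted. When we combine such relations, each term is reused only at pairs within bounded distance, hence $O(1)$ times.

**Cells.** Non-root orbits $x$ of $A$ and $y$ of $B$ are *twins* if $T_x\cong T_y$. The *letter* $\ell(x)$ of a non-root orbit is the rooted isomorphism class of $T_{px}$ with one copy of $T_x$ removed. Distinct sibling orbits have distinct letters. A *cell* is a pair $(x,y)$ with $\ell(x)=\ell(y)$, and we say that it lies *below* $(px,py)$. There are two kinds.

- If $x,y$ are twins, then so are $px,py$, because $A\not\cong B$. The cells below a twin pair are exactly its pairs of twin children.
- Otherwise $(x,y)$ is the only cell below $(px,py)$, and we call the pair $(px,py)$ *thin*.

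Define partial maps on cells by
$$U(x,y)=(px,py),\qquad N(x,y)=(c,py),\qquad N^{-1}(x,y)=(px,w),$$
where $c\lessdot x$ and $w\lessdot y$, whenever the right-hand side is a cell. The children $c,w$ are then unique, and $N,N^{-1}$ are mutually inverse. Iterating $U$ matches two paths in the same direction, and iterating $N$ matches them in opposite directions.

Functions on cells are zero at all other or undefined arguments. We write $\widehat X(u,v)$ for the sum of $X$ over the cells below $(u,v)$. A function $X\ge0$ on cells is *balanced* if, over all cells $z=(x,y)$,
$$X(z)+\sum_{c\lessdot x}\widehat X(c,py)\ \lesssim\ X(Nz)+\widehat X(z),\tag{2}$$
and the mirror relation, with $N^{-1}$ in place of $N$, also holds.

The next lemma removes the part of $P$ that matches isomorphic subtrees, with no loss that grows with depth.

**Lemma 3.** *There is a balanced function $M$ with the following properties and their mirrors.*

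*(a) $\sum_v\pi(u,v)\approx n_u$, and $\pi\approx\widehat M$ on pairs that are not twins.*

*(b) The marginal $\mu(x)=\sum_yM(x,y)$ satisfies $\mu(x)\approx\sum_{c\lessdot x}\mu(c)$ for non-root $x$.*

*(c) If $(u,v)$ is thin with the cell $(x,y)$ below it, then $\widehat M(x',pv)\approx0$ for $x'\lessdot u$, $x'\ne x$.*

For $G\in\{U,N^{-1}\}$, a *$G$-flow* is a function $f\ge0$ on cells such that $f(z)\approx\sum_{Gz'=z}f(z')$, and $f\approx0$ where $G$ is undefined. An orbit $x$ is *periodic* if $\ell(x)$ and $\ell(p^2x)$ are defined and equal. A cell $(x,y)$ is *periodic* if $x$ and $y$ are periodic and $\ell(px)=\ell(py)$. The following lemma confines wave-like behavior to such cells.

**Lemma 4.** *$M$ is the sum of nine flows and a function $M_*\ge0$ that is negligible outside the periodic cells.*

Let $\psi(u)=\phi(T_u)-\sum_{c\lessdot u}a_c\phi(T_c)$. Then $|\psi|\le\Delta$ and $\phi(A)=\sum_un_u\psi(u)$, and likewise for $B$.

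**Lemma 5.** *There is a function $g$ on orbits, with $|g|\le4$ and $g=0$ at the roots, such that*
$$\delta(x,y)=\big[\psi(px)-g(x)+g(px)\big]-\big[\psi(py)-g(y)+g(py)\big]$$
*vanishes on periodic cells. Moreover, $|\sum_{i=0}^k\delta(G^iz)|\le18$ for $G\in\{U,N^{-1}\}$ whenever these cells exist.*

We can now finish. Since $\psi$ agrees on twins, Lemma 3(a) gives
$$\phi(A)-\phi(B)=\sum_{(x,y)}M(x,y)\big(\psi(px)-\psi(py)\big)+O(\epsilon).$$
By Lemma 3(b),
$$\sum_x\mu(x)\big(g(x)-g(px)\big)=\sum_xg(x)\Big(\mu(x)-\sum_{c\lessdot x}\mu(c)\Big)=O(\epsilon),$$
and the mirror holds too. Hence $\phi(A)-\phi(B)=\sum_zM(z)\delta(z)+O(\epsilon)$.

Decompose $M$ by Lemma 4. By Lemma 5, the part $M_*$ contributes $O(\epsilon)$. For a $G$-flow $f$, let $h(z)=\sum_{i\ge0}\delta(G^iz)$, a finite sum with $|h|\le18$. Then
$$\sum_zf(z)\delta(z)=\sum_zh(z)\Big(f(z)-\sum_{Gz'=z}f(z')\Big)=O(\epsilon).$$
Theorems 1 and 2 follow. ∎

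## 4 Limits of the Relaxation

Theorem 1 is tight already for uncolored trees. The proofs for this section are in Appendix B.

**Theorem 3.** *For every large $n$ there are uncolored trees $A,B$ with $n$ nodes and maximum degree 3 such that $d_{\mathbb P}(A,B)=\Omega(\log n)$ and $d_{\mathbb P}(2A,2B)=O(1)$. In particular, $0<d_{\mathbb W}(A,B)=O(1)$.*

The trees encode two different halves of a Fibonacci necklace. Two copies of either half reassemble into the necklace, while single copies are separated by a parity obstruction at each of $\Omega(\log n)$ scales.

The Frobenius norm behaves differently, because it rewards spreading an error over many entries.

**Theorem 4.** *For infinitely many $n$ there are uncolored trees with $n$ nodes and maximum degree 3 such that $\min_{P\in\mathbb W^n}\|AP-PB\|_F\le2$ and $\min_{P\in\mathbb P^n}\|AP-PB\|_F=\Omega(\sqrt n)$.*

## 5 Conclusion

On bounded-degree trees, relaxing the chemical distance under the entry-wise 1-norm loses a factor $\Theta(\log n)$ in the worst case, all of it due to amortization. Our constants are polynomial in the maximum degree. Whether a polylogarithmic guarantee holds for trees of unbounded degree remains open, as does the corresponding question for other graphs that the Weisfeiler–Lehman algorithm identifies.

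## A Proof of Lemmas 1–5

### A.1 Proof of Lemma 1

A bijection that mismatches $t$ edges costs $2t$. Deleting these edges leaves isomorphic forests, so $\|A-B\|_{\mathbb Z}\le t$.

Conversely, let $A-B$ be a sum of $t_+$ cuts minus a sum of $t_-$ cuts, and let $H$ be the disjoint union of the trees being cut. Rearranging gives an isomorphism $\tau$ from $A\sqcup H$, with $t_+$ edges of $H$ deleted, to $B\sqcup H$, with $t_-$ edges of $H$ deleted. As in the involution principle, iterate $\tau$ from each node of $A$ until it lands in $B$. This gives a color-preserving bijection. An edge of $A$ travels as an edge until it reaches $B$ or one of the $t_+$ deleted edges, and distinct edges have disjoint trajectories. So at most $t_+$ edges of $A$ are mismatched and, symmetrically, at most $t_-$ edges of $B$.

For any finite set of cuts, minimizing $\sum|\lambda_i|$ is a rational linear program. Clearing denominators gives $\|A-B\|_{\mathbb R}=\inf_k\|kA-kB\|_{\mathbb Z}/k$.

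Finally, given a permutation matrix for $kA,kB$, sum its $k^2$ blocks and divide by $k$. The result is doubly stochastic and has at most $1/k$ times the cost. ∎

### A.2 Proof of Lemma 2

**Contraction.** We maintain a partition of a forest into subtrees, called *clusters*, starting from single nodes. Edges between clusters are *links*. The degree of a cluster is its number of links, and a *leaf* is a cluster of degree 1.

A link is *eligible* if both its clusters have degree 2. An oriented cluster of degree 2 is one with an ordered pair of attachment nodes, and $\bar X$ denotes the reverse of $X$. The *type* of an eligible link between consecutive oriented clusters $X,Y$ is $\{(X,Y),(\bar Y,\bar X)\}$, up to isomorphism.

In each round, give every type an independent uniform priority in $[0,1]$, shared by all forests. Simultaneously contract

- every link incident to a leaf, and
- every eligible link whose priority is at most those of the adjacent eligible links.

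An eligible link is contracted with probability at least $1/3$. Almost surely, each new cluster consists of a *core* and at most $\Delta$ old leaves. The core is one old cluster, or a path of old clusters joined by links of a single type. Cluster degrees stay at most $\Delta$.

Let $\Phi_i(T)$ be the sum of the clusters after $i$ rounds. Let $\Gamma_i(T)$ be the vector that counts, for round $i+1$:

- the resulting clusters, by isomorphism class, retaining their attachments and their partition into old clusters;
- the contracted eligible links, by type.

Extend both maps linearly.

**Progress.** Consider a union of subtrees of clusters with $\Lambda$ inner links, $b$ outgoing links and $\lambda$ leaves. The degrees $d\ge3$ satisfy $\sum(d-2)\le\lambda+b$, so at most $4\lambda+3b$ inner links are ineligible. At least $(\lambda-b)/2$ inner links meet a leaf. The expected number of contracted inner links is thus at least
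$$\tfrac12(\lambda-b)+\tfrac18(\Lambda-4\lambda-3b)\ \ge\ \Lambda/8-b.\tag{3}$$
In particular, an $n$-node tree has at most $n(7/8)^L$ links in expectation after $L$ rounds.

**Stability.** We claim that $\mathbb E\|\Gamma_i(\kappa)\|_1\le C$ for every cut $\kappa$. Run the process on $T$ and on $T-e$. We construct connected node sets $Z_i$ of $T$, containing both ends of $e$, such that:

- $Z_i$ is a union of clusters in both runs, and the runs agree outside it;
- on each side of $e$, at most $\Delta-1$ edges leave $Z_i$.

Let $Z_0$ consist of the ends of $e$. Given $Z_i$, consider each edge leaving it, with outer cluster $Q_1$. Add $Q_1$ if it has degree 2 or if this edge is contracted in either run. If $Q_1$ and the next cluster $Q_2$ both have degree 2, add $Q_2$ too. Call the result $Z_i^+$. Links not inside $Z_i^+$ are treated identically in both runs. Let $Z_{i+1}$ be the closure of $Z_i^+$ under contracted links.

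Absorbing clusters of degree at most 2 does not increase the number of outgoing edges. A cluster of larger degree is absorbed only if it is adjacent to a cluster inside $Z_i$ that is a leaf in one of the runs. In that case only one edge left $Z_i$ on that side, and at most $\Delta-1$ edges replace it. This maintains the invariant.

In either run, let $\Lambda_i$ count the links inside $Z_i$. Passing to $Z_i^+$ adds at most $4\Delta$ links, and the closure adds only contracted ones. By (3), $\mathbb E\Lambda_{i+1}\le\frac78\mathbb E\Lambda_i+6\Delta$, so $\mathbb E\Lambda_i\le48\Delta$. Only new clusters inside $Z_{i+1}$ and links inside $Z_i^+$ contribute to $\Gamma_i(\kappa)$, which proves the claim.

**Reconstruction.** For $\xi=A-B$, we claim that
$$\|\Phi_{i+1}(\xi)-\Phi_i(\xi)\|_{\mathbb Z}\le C\|\Gamma_i(\xi)\|_1.\tag{4}$$
After cancellation, the vector on the left is a signed sum of at most $\|\Gamma_i(\xi)\|_1$ terms, each a new cluster minus its old clusters. A term whose core has at most three old clusters costs at most $\Delta+2$ cuts.

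Consider a core of $r\ge4$ clusters with link type $\eta=\{(X,Y),(\bar Y,\bar X)\}$. Comparing a middle link with its two neighbors shows that either $X=Y$, or $X=\bar X$ and $Y=\bar Y$. In both cases the core has period 2. So the term is within $\Delta+1$ cuts of
$$e_\eta(k)=(XY)^k-k(X+Y),\qquad k=\lfloor r/2\rfloor,$$
where $(XY)^k$ denotes concatenation.

The vector $e_\eta(k+k')-e_\eta(k)-e_\eta(k')$ is a cut, and $\|e_\eta(k)\|_{\mathbb Z}\le2k$. Hence a sum $\sum_j\pm e_\eta(k_j)$ costs at most its number of terms plus $2|\sum_j\pm k_j|$. Finally, $2\sum_j\pm k_j$ differs from the link count of type $\eta$ in $\Gamma_i(\xi)$ by at most twice the number of terms with that core type. Summing over $\eta$ gives (4).

We have $\Phi_0(\xi)=0$, and stability gives $\mathbb E\|\Gamma_i(\xi)\|_1\le C\|\xi\|_{\mathbb R}$. Summing (4) over $L$ rounds, and cutting the links that remain, yields
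$$\|\xi\|_{\mathbb Z}\le CL\|\xi\|_{\mathbb R}+2n(7/8)^L.$$
Choose $L=O(\log n)$ so that the last term is at most $1/2$. As $\|\xi\|_{\mathbb Z}$ is an integer, the lemma follows. ∎

### A.3 Proof of Lemma 3

**Degrees.** Let $E=AP-PB$. Computing the row and column sums of $E$ gives, with sums over nodes,
$$\sum_{u,v}P_{uv}(\deg u-\deg v)^2=\sum_{u,v}E_{uv}(\deg u-\deg v)\le\Delta\epsilon.$$
So the mass between unequal degrees is negligible, and $\sum_v\pi(u,v)\approx n_u$. Summing $E$ over pairs of orbits gives
$$a_x\pi(px,v)+\sum_{c\lessdot x}\pi(c,v)\ \approx\ a_v\pi(x,pv)+\sum_{y\lessdot v}\pi(x,y).\tag{5}$$
Here and below, terms involving the parent of a root are omitted.

**Mass on Twins.** For twins $(x,y)$ with parents $(u,v)$, define
$$\beta_A=\sum_{c\lessdot x}\pi(c,v),\qquad\beta_B=\sum_{w\lessdot y}\pi(u,w),\qquad\beta=\max(a_y\beta_A,\,a_x\beta_B),$$
$$J(x,y)=\pi(x,y)-\beta(x,y),\qquad K(x,y)=\min(a_x,a_y)\,\pi(u,v)-J(x,y).$$
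Set $J=K=0$ on all other pairs. If $a_x\le a_y$, then (5) reads
$$K(x,y)\approx a_v\pi(x,pv)+\sum_{y'\lessdot v,\ y'\ne y}\pi(x,y')+(\beta-\beta_A)(x,y).\tag{6}$$
If $a_y\le a_x$, the mirror of (6) holds. All terms on the right are nonnegative, so $K\gtrsim0$.

**An Euler Characteristic Count.** For every pair, let
$$s(u,v)=(\deg u-2)\pi(u,v)+J(u,v)-\sum_{x\lessdot u,\ y\lessdot v}J(x,y).$$
The $J$ terms cancel in the total. As $A$ has $n-1$ edges,
$$\sum_{u,v}s(u,v)=-2+O(\epsilon).\tag{7}$$
Let $m(u,v)$ be the sum of $\min(a_x,a_y)$ over the twin children of $(u,v)$. Then, with sums over these children,
$$s=\sum K-\beta(u,v)\ \text{ on twins},\qquad s=(\deg u-2-m)\,\pi+\sum K\ \text{ otherwise}.\tag{8}$$

If $(u,v)$ are twins, all twin children have equal multiplicities. Sum (6) over them if $\beta(u,v)=a_v\beta_A(u,v)$, and sum its mirror otherwise. The first terms add up to $\beta(u,v)$, so
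$$s(u,v)\gtrsim\sum\{\pi(x,y):x\lessdot u,\ y\lessdot v\text{ not twins}\}.\tag{9}$$

Call a non-twin pair *exceptional* if $\pi>0$ and $m>\deg u-2$. Such a pair contains a root, since otherwise all its children would match and it would be a twin pair. It has $m=\deg u-1$, since $A\not\cong B$.

Suppose that $u$ is a root and $v$ is not. Then $T_v$ is isomorphic to $A$ with one branch removed. By the centroid property, both $T_v$ and that branch have exactly $n/2$ nodes. So each tree splits at an edge into two halves, and the root half of $A$ is isomorphic to the other half of $B$. An exceptional pair of the mirror kind would match the remaining halves, giving $A\cong B$. Hence all exceptional pairs share one root, and their total mass is at most 1.

By (8) and (9), adding $\pi$ to $s$ on the exceptional pairs gives a family that is $\gtrsim0$. By (7), its total is at most $-1+O(\epsilon)$. It follows that $\epsilon\ge1/C$. Consequently $\pi$ is negligible on pairs containing a root, and $s\approx0$. Returning to (8) and (9), we obtain:

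- **(i)** $\pi\approx0$ on pairs that are neither twin nor thin. Indeed, a non-root pair with $\pi>0$ and $m=\deg u-2$ is thin.
- **(ii)** For twin children of a non-twin pair, $K\approx0$. So every term of (6) is negligible if $a_x\le a_y$, and every term of its mirror is negligible if $a_y\le a_x$.
- **(iii)** For a twin pair, $\sum K\approx\beta(u,v)$, and $\pi\approx0$ on its non-twin pairs of children.

**The Function $M$.** On a cell $(x,y)$, set $M=K(x,y)^+$ if $x,y$ are twins, and $M=\pi(px,py)$ otherwise. Then
$$\pi-J\approx\widehat M,\qquad a_x\pi(px,v)-\sum_{y\lessdot v}J(x,y)\approx\sum_{y\lessdot v}M(x,y).\tag{10}$$
The first relation follows from (i) and (iii). For the second, consider the pair $(px,v)$.

- If it is a twin pair, the left side is $K(x,y)$, where $y$ is the twin of $x$ among the children of $v$.
- If it is thin, (ii) makes the left side $\approx\pi(px,v)$ when $x$ belongs to the cell below it, and $\approx0$ when it does not.
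- Otherwise, both sides are negligible by (i) and (ii).

The first relation in (10) gives (a). Summing the two relations over $v$ shows that $\sum_{c\lessdot x}\mu(c)$ and $\mu(x)$ are both $\approx n_x-\sum_yJ(x,y)$, which gives (b).

For (c), the orbit $x'$ has a twin $y'\lessdot v$ with $a_{x'}\le a_{y'}$, so (ii) gives $\pi(x',pv)\approx0$. The pair $(x',pv)$ is not a twin pair, as $T_{x'}\cong T_{y'}$ is smaller than $T_{pv}$. Hence $\widehat M(x',pv)\approx0$.

**Balance.** Subtract $\sum_{y\lessdot v}J(x,y)+\sum_{c\lessdot x}J(c,v)$ from both sides of (5). By (10) and its mirror,
$$\sum_{y\lessdot v}M(x,y)+\sum_{c\lessdot x}\widehat M(c,v)\ \approx\ \sum_{c\lessdot x}M(c,v)+\sum_{y\lessdot v}\widehat M(x,y).$$
Fix a cell $z=(x,y)$ and take $v=py$. The first sums on the two sides are $M(z)$ and $M(Nz)$. To obtain (2), it suffices to show that $\widehat M(x,y')\approx0$ for every sibling $y'\ne y$.

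If $(px,py)$ are twins, this follows from (iii). Otherwise $y'$ has a twin $x'\lessdot px$ with $a_{y'}\le a_{x'}$, and we apply (ii) to $(x',y')$. If $x'\ne x$, it gives $\pi(x,y')\approx0$ on a non-twin pair, as required. If $x'=x$, then $a_x\ge2$, so
$$\widehat M(x,y')\approx\beta(x,y')\le2(\beta-\beta_B)(x,y')\approx0.$$
The mirror statements have the same proofs. ∎

### A.4 Proof of Lemma 4

**One Inequality Suffices.** For any $f\ge0$,
$$\sum_z\Big(f(z)-\sum_{Gz'=z}f(z')\Big)=\sum_{z:\ Gz\text{ undefined}}f(z)\ \ge0.$$
If the positive parts of the terms on the left are negligible, then so are the negative parts and the right side. Thus $f\lesssim\widehat f$ on cells implies that $f$ is a $U$-flow. Likewise, $f\lesssim f\circ N$ implies that $f$ is an $N^{-1}$-flow, and then $f\approx f\circ N$ and $f\approx f\circ N^{-1}$.

**Removing Flows.** For every cell $z=(x,y)$ and every $X\ge0$,
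$$\sum_{c\lessdot x}\widehat X(c,py)\ \ge\ \max\Big(\widehat X(Nz),\ \sum_{Uz'=z}X(Nz')\Big).\tag{11}$$
Indeed, $Nz$ is one of the pairs $(c,py)$, and the cells $Nz'$ are distinct and lie below such pairs.

Let $X$ be balanced. Combining (2) with (11) gives
$$(X-\widehat X)(z)\lesssim(X-\widehat X)(Nz),\qquad X(z)-X(Nz)\lesssim\sum_{Uz'=z}\big(X(z')-X(Nz')\big).$$
Taking positive parts, $(X-\widehat X)^+$ is an $N^{-1}$-flow and $(X-X\circ N)^+$ is a $U$-flow. By the mirror argument, $(X-X\circ N^{-1})^+$ is also a $U$-flow.

Every flow $f$ satisfies (2) with the inequality reversed. For a $U$-flow, use $f(z)\approx\widehat f(z)$, $f(Nz)\approx\widehat f(Nz)$ and (11). For an $N^{-1}$-flow, use $f(z)\approx f(Nz)$, $\widehat f(z)\approx\sum_{Uz'=z}f(Nz')$ and (11). The mirror is identical. Hence subtracting a flow $f\le X$ leaves $X$ balanced.

Starting from $M$, replace $X$ once by $\min(X,\widehat X)$, then four times by $\min(X,X\circ N)$, and then four times by $\min(X,X\circ N^{-1})$. This removes nine flows and leaves $M_*\ge0$ with
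$$M_*(z)\le\widehat M(N^jz)\qquad\text{for }|j|\le4.\tag{12}$$

**The Remainder.** Suppose that $M_*(z)>0$. By (12), the cells $z_j=N^jz=(x_{-j},y_j)$ exist for $|j|\le4$, where $x_{i+1}=px_i$ and $y_{i+1}=py_i$. Each $z_j$ has a cell below it, so it is a twin or thin pair. At most one is a twin pair, since one subtree shrinks with $j$ while the other grows.

Suppose that $z_j$ is thin, with $|j|\le3$. If the cell below it is not $(x_{-j-1},y_{j-1})$, then Lemma 3(c) or its mirror applies to $z_{j+1}$ or $z_{j-1}$. By (12), such $z$ carry negligible mass, and we discard them. For the remaining $z$, using that $z_{j\pm1}$ are cells, we get
$$\ell(x_{-j+1})=\ell(y_{j-1})=\ell(x_{-j-1})=\ell(y_{j+1}).\tag{13}$$

Relation (13) also holds if $z_j$ is a twin pair with $|j|\le1$. Applied at $j+2$, it gives $\ell(x_{-j-3})=\ell(x_{-j-1})$. So each sibling subtree of $x_{-j-1}$ has a copy strictly inside $T_{x_{-j-1}}$, and $x_{-j-1}$ is the unique largest child of $x_{-j}$. Applied at $j-2$, it shows in the same way that $y_{j-1}$ is the unique largest child of $y_j$. These two children are therefore twins with equal letters.

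Finally, (13) for $j=-1,1,0$ gives $\ell(x_0)=\ell(x_2)$, $\ell(y_0)=\ell(y_2)$ and $\ell(x_1)=\ell(y_1)$. So $z$ is periodic. ∎

### A.5 Proof of Lemma 5

Let $\chi(x)=\phi(T_{px})-\phi(T_x)-\phi(\ell(x))$. The difference $\psi(px)-\chi(x)$ depends only on $\ell(x)$, so on cells $\psi(px)-\psi(py)=\chi(x)-\chi(y)$.

For a word $\omega=\ell_1\cdots\ell_k$, let $T(\omega)$ be the tree obtained by joining the roots of its letters in a path, and let $\Psi(\omega)=\phi(T(\omega))-\sum_i\phi(\ell_i)$. Then $\Psi$ vanishes on single letters, is invariant under reversal, and satisfies $|\Psi(\omega\omega')-\Psi(\omega)-\Psi(\omega')|\le1$. For $\omega=\ell(x)\ell(px)\cdots\ell(p^{k-1}x)$, telescoping and one cut give
$$\Big|\sum_{i<k}\chi(p^ix)-\Psi(\omega)\Big|\le1.\tag{14}$$

Let $x$ be periodic, with $\ell=\ell(x)$ and $\ell'=\ell(px)$. Neither $px$ nor $p^2x$ is a root, so alternating words in $\ell,\ell'$ give trees of degree at most $\Delta$. By Fekete's lemma, $\theta(x)=\lim_k\Psi((\ell\ell')^k)/2k$ exists, with $|\theta(x)|\le1$ and $|\Psi((\ell\ell')^k)-2k\theta(x)|\le1$. By reversal, $\theta(x)$ depends only on $\{\ell,\ell'\}$. Every alternating word $\omega$ of length $k$ thus has $|\Psi(\omega)-k\theta(x)|\le3$.

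Set $g(x)=g(px)+\chi(x)-\theta(x)$ for periodic $x$, and $g(x)=0$ otherwise. The letters along a chain of periodic orbits alternate, so (14) gives $|g|\le4$. On a periodic cell, $\delta(x,y)=\theta(x)-\theta(y)=0$.

A sequence of cells $z,Gz,\dots,G^kz$ traces one path in each tree, and the two words are equal or mutually reversed. Apply (14) to both paths and telescope $g$. This bounds the sum of $\delta$ by $2(1+8)=18$ in absolute value. ∎

## B Proof of Theorems 3 and 4

### B.1 Proof of Theorem 3

Let $\alpha=(\sqrt5-1)/2$, let $F_j$ be the Fibonacci numbers, and let $\langle t\rangle$ be the distance from $t$ to the nearest integer. We use two standard facts. First, $F_j\alpha=F_{j-1}-(-\alpha)^j$. Second, any $m$ consecutive multiples of $\alpha$ divide $\mathbb R/\mathbb Z$ into arcs of length $\Theta(1/m)$ [17].

Set $\sigma(i)=1$ if $\langle i\alpha\rangle<1/4$, and $\sigma(i)=0$ otherwise. The *caterpillar* of an integer interval is the path on that interval, called the spine, with a leaf attached wherever $\sigma=1$. Consider the caterpillars of
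$$I_A=[\,0,\lfloor F_k/2\rfloor\,],\qquad I_B=[\,\lfloor F_{k+1}/2\rfloor,\lfloor F_{k+2}/2\rfloor\,].$$

**Two Copies Are Close.** We have $\sigma(-i)=\sigma(i)$. For $|i|\le3F_k$, we also have $\sigma(F_{k+1}-i)=\sigma(i)$ and $\sigma(i+F_k)=\sigma(i)$ with $O(1)$ exceptions, because the rotations involved have size $O(1/F_k)$.

Hence, up to $O(1)$ letters, the word on $I_A$ preceded by its reverse is the window of length $F_k$ centered at $0$. The same construction on $I_B$ gives the window centered at $F_{k+1}/2$. Up to $O(1)$ letters, these windows are cyclic shifts of each other.

So after $O(1)$ cuts, two copies of one caterpillar agree with two copies of the other, apart from $O(1)$ isolated nodes. In particular, their sizes differ by $O(1)$. Pad the smaller one with a short path at an end of its spine to obtain $A$ and $B$. Then $\|2A-2B\|_{\mathbb Z}=O(1)$.

**Single Copies Are Far.** Take a bijection that mismatches $t$ edges. Discard the $O(t+1)$ matched pairs in which some node meets a mismatched edge, ends a spine, or is padding. In every remaining pair the degrees agree, so spine nodes are matched to spine nodes with the same letter. This partitions $I_A$ and $I_B$ into $O(t+1)$ intervals such that, except for singletons, the intervals are matched one-to-one and carry equal or reversed words.

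Let $e,e'$ be corresponding positions in matched intervals of length $m$. The arc $\{\langle\cdot\rangle<1/4\}$ and its translate by $\eta$ differ on an arc of length $\langle\eta\rangle$. For $\eta=(\pm e'-e)\alpha$, with the sign given by the orientation, $m$ consecutive multiples of $\alpha$ avoid this arc. Therefore
$$\langle(\pm e'-e)\alpha\rangle=O(1/m).\tag{15}$$

For integers $e$, define
$$\vartheta_j(e)=\langle F_je\alpha\rangle+\langle F_{j+1}e\alpha\rangle=\langle e\alpha^j\rangle+\langle e\alpha^{j+1}\rangle.$$
Then $\vartheta_j(0)=0$. The other three endpoints of $I_A$ and $I_B$ have the form $e=F_i/2+O(1)$ with $k\le i\le k+2$. Binet's formula gives $e\alpha^j=F_{i-j}/2+O(\alpha^j+\alpha^{k-j})$. Consecutive Fibonacci numbers are never both even. So there is a constant $j_0\ge1$ such that $\vartheta_j(e)\ge1/4$ at these three endpoints for all $j_0\le j\le k-j_0$.

Fix such a $j$. Give each interval two terminals, at its first and last positions, and add the following edges.

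- Join the adjacent terminals of consecutive intervals. Here $\vartheta_j$ changes by $O(\alpha^j)$.
- If an interval has length $m<\alpha^{-j}$, join its two terminals. Here $\vartheta_j$ changes by $O(m\alpha^j)$.
- Otherwise, join each terminal to the corresponding terminal of the matched interval. By (15), $\vartheta_j$ changes by $O(1/(m\alpha^j))$.

The four extreme terminals have degree 1 and all others have degree 2. So a path leads from position $0$ to another extreme terminal, and
$$\frac14\le O(1)\sum_{\text{intervals}}\Big(\alpha^j+\min\Big\{m\alpha^j,\frac1{m\alpha^j}\Big\}\Big).$$
Summing over $j$, each interval contributes $O(1)$. Hence $t=\Omega(k)$, while the trees have $\Theta(F_k)$ nodes.

For a given large $n$, take the largest $k$ for which the trees have at most $n$ nodes. Then attach a path of the missing size to a leaf of each. This changes $\|A-B\|_{\mathbb Z}$ and $\|2A-2B\|_{\mathbb Z}$ by $O(1)$. Lemma 1 and Theorem 1 complete the proof. ∎

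### B.2 Proof of Theorem 4

Take a complete binary tree with $k\ge2$ leaves. To each leaf attach a gadget with nodes $1,2,3$, by an edge to node $1$. The gadget has edges $12,23$ in $A$, and edges $12,13$ in $B$. Thus $n=5k-1$.

The trees have $k$ and $2k$ leaves, so every bijection mismatches at least $k/2$ edges and has Frobenius cost at least $\sqrt k$.

Now let $P$ be the average of all automorphisms of the binary tree, extended to the gadgets so as to preserve labels. It commutes with $B$, so $AP-PB=(A-B)P$. This matrix is supported on the gadgets, where it equals $(\mathbf 1\mathbf 1^\top/k)\otimes E_0$. Here $E_0$ is the difference of the two gadget adjacency matrices, which has four entries $\pm1$. Hence $\|AP-PB\|_F=2$. ∎
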